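\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\def\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf The Exceptional Set in the Weight-Activation Dynamics of Memristor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Marco, Forti, Pancioni, Innocenti and Tesi studied neural networks with strictly passive ideal memristors and positive, irreducible interconnections. Under a slope condition ensuring boundedness, they proved that weights and activations converge for all initial conditions outside a set of measure zero. We strengthen this theorem in two ways. First, under the same hypotheses, every bounded part of the exceptional set lies in finitely many Lipschitz hypersurfaces, and the same is true on every invariant manifold. Second, we find the architectures that force the exceptional set to be empty. Each interconnection now has a prescribed sign and is either a memristor or a resistor, opposite resistors being equal. A strongly connected architecture is convergent for all analytic memristors satisfying the passivity and slope conditions if and only if its graph is sign-symmetric and, after the pendant paths are deleted, each remaining memristor interconnection starts at a neuron with a single remaining neighbor. When all interconnections are memristors, these architectures are the sign-symmetric trees with at most two branch neurons, adjacent if there are two, and locally Lipschitz memductances suffice. Every strongly connected architecture that fails the criterion has a realization with periodic solutions on an open set of invariant manifolds.
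\end{abstract}

\section{Introduction}
\label{sect:intro}

A feedback neural network (NN) that serves as an associative memory or as an optimizer has to settle at one of its equilibrium points (EPs). The classical theorems that guarantee this \cite{CG83,Hop84} treat the weights as constants. Hirsch \cite{Hir89} drew attention to the harder problem in which weights and activations move together. Memristors \cite{Chua71,HP08} give this \emph{weight-activation dynamics} a physical form, because the conductance of a memristor is driven by the signal that it transmits.

Di Marco, Forti, Pancioni, Innocenti and Tesi \cite[Th.~1]{DFPIT} obtained a general convergence theorem for such memristor NNs (MNNs). They assume strictly passive ideal memristors, a slope condition, and positive irreducible interconnections. They conclude that the set of initial conditions of nonconvergent solutions has measure zero. We call this set the \emph{exceptional set}. Their theorem does not say how much of the state space lies near it, nor when it is empty.

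This paper addresses both questions. Theorem~\ref{th:size} keeps the hypotheses of \cite{DFPIT} and shows that each bounded part of the exceptional set lies in finitely many Lipschitz hypersurfaces. Theorems~\ref{th:conv} and~\ref{th:osc} deal with arbitrary signed graphs in which a prescribed set of interconnections are memristors and the others are resistors, opposite resistors being equal as in a Hopfield NN. We give a graph criterion, called admissibility, that is necessary and sufficient for every realization to have only convergent solutions on almost every invariant manifold. For strongly connected graphs and analytic memristors, it is necessary and sufficient for the exceptional set of every realization to be empty. In an admissible architecture the memristors can be chosen independently of each other. In contrast, one memristor in the wrong place can make a symmetric resistive network oscillate, even on a tree.

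As in \cite{DFPIT}, the proofs start from the Flux-Charge Analysis Method (FCAM) \cite{CF16}. For Theorem~\ref{th:size} we add a uniform gap to Hirsch's limit set dichotomy. For Theorem~\ref{th:conv} we join a Lyapunov function of Cohen--Grossberg type to one of the type built by Fiedler and Gedeon for chains \cite{FG99}. For Theorem~\ref{th:osc} the main difficulty is that on a sign-symmetric tree every Jacobian has real spectrum, so there is no Hopf bifurcation. We construct instead an explicit closed curve of EPs, which a single memristor turns into a periodic orbit.

\subsection{Preliminaries}

Following \cite{Hir89}, a system with bounded solutions is \emph{convergent} if every solution tends to an EP, and \emph{quasi-convergent} if every solution approaches the set of EPs. It is \emph{almost convergent} if the solution tends to an EP for almost all (a.a.) initial conditions.

Inequalities between vectors or matrices are entrywise, and $x\ll y$ means $x_i<y_i$ for all $i$. We write $\mathbf 1$ for the vector of ones and $\mathbf e_i$ for the $i$-th unit vector. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane. Besides Kamke's comparison theorem \cite{Smith95} and the Hopf bifurcation theorem \cite{Kuz}, we use three known facts.

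\begin{enumerate}
\item[F1)] Consider a $C^1$ system on $\R^n$ with bounded solutions, whose Jacobians are irreducible with nonnegative off-diagonal entries. No $\omega$-limit set contains two distinct ordered points. If $x(0)\ll y(0)$, then either $\omega(x)=\omega(y)$, or $p\le p'$ for all $p\in\omega(x)$ and $p'\in\omega(y)$ \cite{Hir85,Smith95}.
\item[F2)] Let $V$ be real analytic and let $x(t)$ be a bounded $C^1$ curve. Suppose that $\frac{d}{dt}V(x)\le-c|\nabla V(x)||\dot x|$ with $c>0$, and that $\frac{d}{dt}V(x)=0$ only when $\dot x=0$. Then $x(t)$ converges. This is \L ojasiewicz's theorem, in the form of \cite{AMA05}.
\item[F3)] A compact normally hyperbolic invariant manifold without boundary persists, and stays normally hyperbolic, under $C^1$-small perturbations of the vector field \cite{Fen71,HPS}. This applies to a hyperbolic periodic orbit. It also applies to a smooth closed curve of EPs along which the Jacobian has a simple zero eigenvalue and no other eigenvalue on the imaginary axis.
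\end{enumerate}

\section{MNN Model}
\label{sect:MNN}

A flux-controlled memristor with characteristic $\hat q$ obeys $i=\hat q'(\varphi)v$ and $\dot\varphi=v$, where $\hat q'$ is the memductance. We adopt the passivity assumption of \cite{DFPIT}.

\begin{assumption}
\label{assu:mem}
Each characteristic satisfies $\hat q\in C^1(\R)$, $\hat q(0)=0$ and $0<G_{\rm off}\le\hat q'\le G_{\rm on}<\infty$, and the limits $G^\pm=\lim_{\varphi\to\pm\infty}\hat q'(\varphi)$ exist.
\end{assumption}

A resistor is the special case of a linear $\hat q$. Consider a directed graph on the neurons $1,\dots,n$, with $n_C$ arcs between distinct neurons. Let $\mathfrak C_i$ be the set of those $j$ for which there is an arc $j\to i$, and let $\sigma_{ij}=\pm1$ be the sign of this arc. The MNN is
\begin{align}
\label{MNN}
\begin{split}
C_i\dot v_i&=-\bar G_iv_i-\hat q_i'(x_i)v_i+\sum_{j\in\mathfrak C_i}\sigma_{ij}\hat q_{ij}'(\varphi_{ij})v_j,\\
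\dot x_i&=v_i,\qquad \dot\varphi_{ij}=v_j\quad(j\in\mathfrak C_i).
\end{split}
\end{align}
Here $C_i>0$, the $v_i$ are the activations, and $x_i$ is the flux of the self-connection memristor. The constant $\bar G_i\in\R$ is the sum of a passive and an active conductance. The model of \cite{DFPIT} has all $\sigma_{ij}=1$, and the irreducibility assumed there means that the graph is strongly connected. The slope condition of \cite{DFPIT} is
\begin{equation}
\label{slope}
\bar G_i+\min\{G_i^+,G_i^-\}>\sum_{j\in\mathfrak C_i}\max\{G_{ij}^+,G_{ij}^-\},\qquad i=1,\dots,n.
\end{equation}

We recall the reduction used in \cite{DFPIT}. Differentiation shows that
\[
Q_i=C_iv_i+\bar G_ix_i+\hat q_i(x_i)-\sum_{j\in\mathfrak C_i}\sigma_{ij}\hat q_{ij}(\varphi_{ij}),\qquad Q_{ij}=\varphi_{ij}-x_j
\]
are constant along solutions. (Our $Q_{ij}$ has the opposite sign to that in \cite{DFPIT}.) Collect them in $Q\in\R^{n+n_C}$. The map $(v,x,\varphi)\mapsto(x,Q)$ is a bi-Lipschitz $C^1$ diffeomorphism of $\R^{2n+n_C}$, and we use $(x,Q)$ as coordinates. By the \emph{invariant manifold} $M(Q)$ we mean a level set of $Q$. On $M(Q)$, system (\ref{MNN}) is equivalent to
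\begin{equation}
\label{FC}
C_i\dot x_i=F_i(x):=\sum_{j\in\mathfrak C_i}p_{ij}(x_j)-g_i(x_i),\qquad v=\dot x,
\end{equation}
where
\[
p_{ij}(s)=\sigma_{ij}\hat q_{ij}(s+Q_{ij}),\qquad g_i(s)=\bar G_is+\hat q_i(s)-Q_i .
\]
Each $p_{ij}$ is a diffeomorphism of $\R$. A solution of (\ref{MNN}) tends to an EP if and only if $x(t)$ converges. We write $C={\rm diag}(C_i)$.

\begin{definition}
An \emph{architecture} is a signed directed graph in which each arc is declared \emph{plastic} or \emph{fixed}. Two opposite arcs that are both fixed are called \emph{tied}. A \emph{realization} is an MNN on this graph that satisfies Assumption~\ref{assu:mem} and (\ref{slope}), in which fixed arcs carry resistors and tied arcs have equal conductances. It is \emph{analytic} if all its characteristics are real analytic.
\end{definition}

The self-connections are always arbitrary memristors. The setting of \cite{DFPIT} is the one in which all arcs are plastic and positive.

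\section{Convergent Weight-Activation Dynamics of MNNs}
\label{sect:main}

This section states the results, and Sect.~\ref{sect:proof} proves them. We begin by noting that the boundedness property of \cite{DFPIT} does not depend on the signs.

\begin{property}
\label{prope:bounded}
Under Assumption~\ref{assu:mem} and (\ref{slope}), every solution of (\ref{MNN}) is defined and bounded for $t\ge0$.
\end{property}

\begin{proof} See Sect.~\ref{sect:size}. \end{proof}

Let $W$ be the exceptional set, i.e., the set of $(x_0,Q)$ whose solution does not converge. Let $W_Q=\{x_0:(x_0,Q)\in W\}$. The first theorem has exactly the hypotheses of \cite[Th.~1]{DFPIT}.

\begin{theorem}
\label{th:size}
Suppose that Assumption~\ref{assu:mem} and (\ref{slope}) hold, all arcs are positive, and the graph is strongly connected. Then every bounded subset of $W$ lies in finitely many Lipschitz hypersurfaces of $\R^{2n+n_C}$. For every $Q$, every bounded subset of $W_Q$ lies in finitely many Lipschitz hypersurfaces of $\R^n$.

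In particular, the closures of $W$ and of each $W_Q$ have measure zero, and the $\varepsilon$-neighborhood of a bounded subset of either has measure $O(\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof} See Sect.~\ref{sect:size}. \end{proof}

To decide when $W$ is empty we need some terminology. A graph is \emph{sign-symmetric} if each arc has an opposite arc of the same sign. We then regard the pair as an undirected edge, and speak of neighbors and degrees accordingly.

Consider a connected sign-symmetric graph that is not a path. A \emph{leg} is a maximal path that starts at a vertex of degree one and contains only vertices of degree at most two. The \emph{core} is the connected graph left when all legs are deleted. If the graph is a path, we take any one vertex as the core and call the remaining pieces legs.

\begin{definition}
\label{def:adm}
An arc $j\to i$ of a connected sign-symmetric graph is \emph{critical} if $i$ and $j$ belong to the core and $j$ has at least two neighbors in the core. An architecture is \emph{admissible} if each of its strongly connected components, taken as a graph by itself, is sign-symmetric and has no plastic critical arc.
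\end{definition}

\begin{theorem}
\label{th:conv}
Consider any realization of an admissible architecture.
\begin{enumerate}
\item[a)] For a.a.\ $Q$, every solution on $M(Q)$ converges to an EP.
\item[b)] If the graph is strongly connected, then every solution satisfies $\int_0^\infty|v|^2dt<\infty$ and $v(t)\to0$. Hence the MNN is quasi-convergent.
\item[c)] If the graph is strongly connected and the realization is analytic, then the MNN is convergent.
\item[d)] If the graph is strongly connected, its core has at most two vertices, and the memductances are locally Lipschitz, then the MNN is convergent.
\end{enumerate}
\end{theorem}

\begin{proof} See Sects.~\ref{sect:lyap} and~\ref{sect:proof conv}, and Appendix~A. \end{proof}

\begin{theorem}
\label{th:osc}
Every architecture that is not admissible has an analytic realization with a nonconstant periodic solution on $M(Q)$ for all $Q$ in a nonempty open set.

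If all arcs are plastic and positive and the graph has a directed cycle of length at least three, then the realization can be chosen so that $W$ contains a piece of a $C^1$ hypersurface.
\end{theorem}

\begin{proof} See Sects.~\ref{sect:cycle}--\ref{sect:proof osc}. \end{proof}

\begin{corollary}
\label{cor}
A strongly connected architecture is admissible if and only if all its analytic realizations are convergent. If moreover all arcs are plastic, the following are equivalent:
\begin{enumerate}
\item[i)] every realization with locally Lipschitz memductances is convergent;
\item[ii)] every realization is quasi-convergent;
\item[iii)] the graph is a sign-symmetric tree with at most two vertices of degree $\ge3$, and these are adjacent if there are two.
\end{enumerate}
\end{corollary}

\begin{proof}
A core has no critical arc exactly when it has at most two vertices. So when all arcs are plastic, admissibility is the same as iii). Now apply Theorems~\ref{th:conv} and~\ref{th:osc}.
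\end{proof}

\begin{remark}
Theorem~\ref{th:size} gives a tolerance estimate. Draw an initial condition from a bounded density with compact support. With probability $1-O(\varepsilon)$, all solutions starting within distance $\varepsilon$ of it converge. By Theorem~\ref{th:osc}, hypersurfaces cannot in general be replaced by sets of smaller dimension.
\end{remark}

\begin{remark}
Parts c) and d) of Theorem~\ref{th:conv} hold on every invariant manifold, including those with multiple or nonisolated EPs. No relation is required between the memristors on opposite plastic arcs, or between their initial fluxes.
\end{remark}

\section{Proof of Main Results}
\label{sect:proof}

The proof has five steps.
1) We prove boundedness and a gap lemma, and deduce Theorem~\ref{th:size} (Sect.~\ref{sect:size}).
2) We construct a Lyapunov function on each invariant manifold (Sect.~\ref{sect:lyap}).
3) We deduce Theorem~\ref{th:conv} (Sect.~\ref{sect:proof conv}).
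4) We construct periodic orbits on two kinds of subgraphs (Sects.~\ref{sect:cycle} and~\ref{sect:bridge}).
5) We extend these to realizations of the whole architecture (Sect.~\ref{sect:proof osc}).

\subsection{Proof of Property~\ref{prope:bounded} and Theorem~\ref{th:size}}
\label{sect:size}

Given $Q$ and $\varepsilon>0$, Assumption~\ref{assu:mem} yields a constant $c$ such that, for all $s$,
\[
|p_{ij}(s)|\le(\max_\pm G_{ij}^\pm+\varepsilon)|s|+c,\qquad
{\rm sgn}(s)\,g_i(s)\ge(\bar G_i+\min_\pm G_i^\pm-\varepsilon)|s|-c .
\]
For small $\varepsilon$, condition (\ref{slope}) then shows that the field of (\ref{FC}) points strictly inward on the boundary of every large cube $[-R,R]^n$. So $x$ is bounded, and so are $v=C^{-1}F(x)$ and $\varphi_{ij}=x_j+Q_{ij}$. This proves Property~\ref{prope:bounded}.

Now assume the hypotheses of Theorem~\ref{th:size}.

\begin{lemma}
\label{lem:gap}
There is $\delta>0$, independent of $Q$, with the following property. If $x$ and $y$ solve (\ref{FC}) with the same $Q$, $x(0)\ll y(0)$, and $x$ does not converge, then $\limsup_{t\to\infty}\|y(t)-x(t)\|_1\ge\delta$.
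\end{lemma}

\begin{proof}
The vectors $v=\dot x$ and $z=y-x\gg0$ satisfy $\dot v=A(t)v$ and $\dot z=B(t)z$, where
\[
A=C^{-1}DF(x),\qquad B=C^{-1}\int_0^1DF(x+\tau z)\,d\tau .
\]
By Assumption~\ref{assu:mem}, $A$ and $B$ lie between two constant irreducible matrices with nonnegative off-diagonal entries, which do not depend on $Q$. Hence their transition matrices $\Phi_k$ and $\Psi_k$ over $[k,k+1]$ have all entries in a fixed interval $[\alpha,\beta]$ with $\alpha>0$. Put $\theta=\alpha^2/(n\beta^2)$.

The memductances have limits at $\pm\infty$, so they are uniformly continuous. By Gronwall's inequality there is therefore $\delta>0$, independent of $Q$, such that
\begin{equation}
\label{close}
\|z\|_1<\delta\ \text{ on }[k,k+1]\quad\Longrightarrow\quad\Phi_k\le(1+\theta)\Psi_k .
\end{equation}
Suppose that $\|z(t)\|_1<\delta$ for all large $t$. For $k\ge1$, the relation $z(k)=\Psi_{k-1}z(k-1)$ gives $z_j(k)\ge\frac{\alpha}{n\beta}\|z(k)\|_1$ for all $j$. It follows that
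\[
z_j(k)\,\Phi_k\mathbf e_j\ge\theta\,\Phi_kz(k).
\]

If $v(k)\gg0$ or $v(k)\ll0$ for some $k$, then $x$ is monotone from then on and converges. So each $v(k)$ has an entry $v_j(k)\le0$, and also a nonnegative entry. Let $N_k=\max_i|v_i(k)|/z_i(k)$. Then $v(k)\le N_k\,(z(k)-z_j(k)\mathbf e_j)$, and by (\ref{close}), for large $k$,
\[
v(k+1)\le(1-\theta)N_k\Phi_kz(k)\le(1-\theta^2)N_k\,z(k+1).
\]
The same bound holds for $-v(k+1)$. Thus $N_k$ decays geometrically. Since $z$ and $A$ are bounded, $v(t)$ decays exponentially. Then $x$ converges, a contradiction.
\end{proof}

For $\xi=(x_0,Q)$, let $l(\xi)$ and $u(\xi)$ be the lower and upper limits of $\sum_ix_i(t)$ as $t\to\infty$, and put $L=l+u$. System (\ref{FC}) is cooperative and $F$ is nondecreasing in $Q$. By Kamke's theorem, $L$ is nondecreasing in $\xi$. In particular, $L$ is bounded on bounded sets. We claim that
\begin{equation}
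\label{jump}
(x_0,Q)\in W,\quad x_0\ll y_0,\quad Q\le Q'\quad\Longrightarrow\quad L(y_0,Q')\ge L(x_0,Q)+\delta .
\end{equation}

It suffices to take $Q'=Q$. Let $x$ and $y$ be the two solutions, with limits $l,u$ and $l',u'$. If $\omega(x)=\omega(y)$, then $x(t)\le y(t)$ and the first part of F1 force $y-x\to0$, against Lemma~\ref{lem:gap}. So F1 gives $l'\ge u$. Lemma~\ref{lem:gap} also gives $u'\ge l+\delta$. The sum of these inequalities is (\ref{jump}).

For each integer $k$, let $W^k=\{\xi\in W:k\delta\le L(\xi)<(k+1)\delta\}$. A bounded set meets finitely many $W^k$. By (\ref{jump}), no two points of $W^k$ are related by $\ll$. Write its points as $\eta+\tau\mathbf 1$ with $\eta\perp\mathbf 1$. Any two of them then satisfy $|\tau-\tau'|\le\|\eta-\eta'\|_\infty$. So $\tau$ is a Lipschitz function of $\eta$, which extends to a Lipschitz function on the hyperplane $\mathbf 1^\perp$. Hence $W^k$ lies in a Lipschitz hypersurface.

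Since (\ref{jump}) allows $Q'=Q$, the same argument applies in $\R^n$ to each section $\{x_0:(x_0,Q)\in W^k\}$. The last assertions of the theorem follow because a Lipschitz hypersurface is closed and its bounded parts have $\varepsilon$-neighborhoods of measure $O(\varepsilon)$. \qed

\subsection{A Lyapunov Function on Each Manifold}
\label{sect:lyap}

\begin{prop}
\label{prop:V}
Consider (\ref{FC}) for a realization of a strongly connected admissible architecture and any $Q$. There are $V\in C^1(\R^n)$ and continuous functions $\Lambda_i>0$ on $\R^n$ such that
\[
\partial V/\partial x_i=-\Lambda_iF_i,\qquad i=1,\dots,n.
\]
If the realization is analytic, so is $V$.
\end{prop}

\begin{proof}
We construct functions $P_i=\Lambda_iF_i$, each depending only on $x_i$ and the neighboring variables. For every edge they will satisfy
\begin{equation}
\label{closed}
\frac{\partial P_i}{\partial x_j}=\rho_{ij}(x_i,x_j)=\rho_{ji}(x_j,x_i)=\frac{\partial P_j}{\partial x_i},
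\end{equation}
where $\rho_{ij}$ is a continuous function of two variables with $\sigma_{ij}\rho_{ij}>0$.

\emph{The core.} For a core edge, let $w_{ij}=w_{ji}$ be the signed conductance of a fixed arc on this edge, or $\sigma_{ij}$ if both arcs are plastic. This is well defined because tied arcs have equal conductances. If a plastic core arc $j\to i$ starts at $j$, then $i$ is the only core neighbor of $j$, and we put $\mu_j=p_{ij}'/w_{ij}>0$. At all other core vertices we put $\mu_j=1$. Then $p_{ij}'=w_{ij}\mu_j$ on every core arc.

For $i$ in the core, let $P_i=\mu_i(x_i)F_i$. Thus $\rho_{ij}=\mu_i(x_i)p_{ij}'(x_j)$ for every neighbor $j$ of $i$. On a core edge this equals $w_{ij}\mu_i(x_i)\mu_j(x_j)$, so (\ref{closed}) holds there.

\emph{The legs.} We proceed outward along each leg. Let $i$ have inner neighbor $k$, for which $\rho_{ki}$ is already defined, and outer neighbor $j$. If $i$ is the end of the leg, omit the term $p_{ij}$ below. Define
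\[
\pi_i(x_i,w)=\frac{\rho_{ki}(p_{ik}^{-1}(w),x_i)}{p_{ik}'(p_{ik}^{-1}(w))},\qquad
P_i=\int_{g_i(x_i)-p_{ij}(x_j)}^{p_{ik}(x_k)}\pi_i(x_i,w)\,dw .
\]
Sign-symmetry gives $\pi_i>0$. The limits of integration differ by $F_i$, so $P_i=\Lambda_iF_i$, where $\Lambda_i>0$ is the mean of $\pi_i$ between them. Moreover
\[
\frac{\partial P_i}{\partial x_k}=\rho_{ki}(x_k,x_i),\qquad
\frac{\partial P_i}{\partial x_j}=\pi_i\big(x_i,\,g_i(x_i)-p_{ij}(x_j)\big)\,p_{ij}'(x_j)=:\rho_{ij}(x_i,x_j).
\]
The first identity is (\ref{closed}) on the edge $\{i,k\}$. The second expression does not involve $x_k$, so the construction continues.

\emph{The function $V$.} Let $U_i(s)=P_i(s\mathbf e_i)$. By (\ref{closed}),
\[
P_i(x)=U_i(x_i)+\sum_{j\in\mathfrak C_i}\int_0^{x_j}\rho_{ij}(x_i,s')\,ds' .
\]
Therefore
\[
V(x)=-\sum_i\int_0^{x_i}U_i(s)\,ds-\sum_{\text{edges }\{i,j\}}\int_0^{x_i}\!\!\int_0^{x_j}\rho_{ij}(s,s')\,ds'\,ds
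\]
is $C^1$ and $\partial V/\partial x_i=-P_i$. All the operations used preserve real analyticity.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}
\label{sect:proof conv}

Suppose first that the graph is strongly connected. Along a solution, which is bounded, Proposition~\ref{prop:V} gives
\[
\dot V=-\sum_i\Lambda_i(x)C_iv_i^2\le-c|v|^2,\qquad|\nabla V(x)|\le c'|v|
\]
with $c,c'>0$. Hence $\int_0^\infty|v|^2dt<\infty$. Since $\dot v$ is bounded, $v\to0$. This proves b). The same inequalities and F2 prove c). Part d) is proved in Appendix~A.

For a), order the strongly connected components $B_1,B_2,\dots$ so that no arc goes from a later one to an earlier one. The variables indexed by $D_k=B_1\cup\dots\cup B_k$ form a closed subsystem, in which the $Q_i$ with $i\in D_k$ enter additively. Sard's theorem holds for $C^1$ maps between spaces of equal dimension. So for each choice of the $Q_{ij}$ and a.a.\ choices of the $Q_i$, all EPs of all these subsystems are nondegenerate. The set of $Q$ for which this fails is $\sigma$-compact, hence measurable, and by Fubini's theorem it is null. Fix $Q$ outside it.

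Assume inductively that the variables in $D_{k-1}$ converge. Their limit is an EP of their subsystem. Then $y=x_{B_k}$ satisfies
\[
C_{B_k}\dot y=f(y)+r(t),\qquad r(t)\to0,
\]
where $f$ includes the limiting inputs from $D_{k-1}$. The zeros of $f$ are isolated, so finitely many lie in a closed ball containing $y$. Proposition~\ref{prop:V} applies to $f$ and gives
\[
\dot V\le-c|f(y)|^2+c'|r(t)| .
\]

Let $\kappa$ differ from the values of $V$ at these zeros. For large $t$ we have $\dot V<0$ whenever $V=\kappa$, so this level cannot be crossed upward. As $\kappa$ is arbitrary apart from finitely many values, $V(y(t))$ converges. Since $\dot V$ is uniformly continuous, $\dot V\to0$, and therefore $f(y)\to0$. The connected set $\omega(y)$ is thus a single zero of $f$. This completes the induction. \qed

\subsection{Oscillations on a Cycle}
\label{sect:cycle}

In this subsection and the next we take $C_i=1$ and work on a subgraph of the architecture. On it we construct a polynomial system of the form (\ref{FC}) with a hyperbolic periodic orbit, respecting the signs, the fixed arcs and the ties.

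Suppose that there is a directed cycle $1\to2\to\dots\to m\to1$, with $m\ge3$, whose arc $m\to1$ is not tied. Give this arc the conductance $w$. Give the conductance $1$ to the other arcs of the cycle and to the arcs tied to them. The signed weight matrix $P$ is a tridiagonal matrix $J$ plus one corner entry, so
\[
\det(zI-P)=\det(zI-J)-\sigma w,
\]
where $\sigma$ is the product of the signs along the cycle. As $w\to\infty$, the eigenvalues of $w^{-1/m}P$ tend to the $m$-th roots of $\sigma$. For large $w$ there is thus a simple nonreal eigenvalue $z_0$ of $P$ whose real part is shared only by $\bar z_0$. The same conclusion holds for two opposite arcs with opposite signs and unit conductances, where $z_0=\sqrt{-1}$.

Let $P\xi=z_0\xi$ and $\zeta^*P=z_0\zeta^*$, with $\zeta^*\xi=1$. Put $\kappa_i=|\xi_i|^{-2}$ if $\xi_i\ne0$ and $\kappa_i=0$ otherwise, and consider
\begin{equation}
\label{hopf}
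\dot x_i=(Px)_i+(\mu-{\rm Re}\,z_0)x_i-\kappa_ix_i^3 .
\end{equation}
At $\mu=0$ a simple pair of eigenvalues crosses the imaginary axis with unit speed. There are no quadratic terms, so the first Lyapunov coefficient \cite[Ch.~5]{Kuz} is a positive multiple of
\[
-{\rm Re}\sum_i\kappa_i\bar\zeta_i\xi_i|\xi_i|^2=-1 .
\]
For small $\mu>0$, system (\ref{hopf}) therefore has a hyperbolic periodic orbit that is attracting within the center manifold.

If $\sigma=1$, we choose $z_0$ near $w^{1/m}\exp(2\pi\sqrt{-1}/m)$. Exactly one eigenvalue then has larger real part, so the orbit has exactly one multiplier outside the unit circle.

\subsection{Oscillations Caused by One Critical Memristor}
\label{sect:bridge}

Suppose now that a sign-symmetric component has a plastic critical arc $j\to i$ whose edge is a bridge, i.e., lies on no undirected cycle of the component.

\emph{The subgraph.} Walk from $j$ to $i$, and continue through vertices of degree two. The walk stays in the core and cannot return to $j$. So it stops at a vertex $m_0$ of degree at least three, possibly $i$ itself. This gives a path $m_0,\dots,m_k$ with $m_{k-1}=i$ and $m_k=j$, and two further neighbors $y_1,y_2$ of $m_0$. On the other side of the bridge there are two cases.

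\emph{Case 1: $j$ lies on no cycle.} Walk in the same way through a second core neighbor of $j$. This extends the path to a vertex $m_{r+1}$, with $r\ge k$, that has two further neighbors $z_1,z_2$.

\emph{Case 2: $j$ lies on a cycle.} Let $z_1,z_2$ be its neighbors on this cycle, and put $r=k$.

In both cases the vertices named are distinct and the edges named form a tree. After replacing some $x_l$ by $-x_l$, we may assume that these edges are positive. We use the name of a vertex also for its variable.

\emph{A closed curve of EPs.} For $\theta\in\R/2\pi\mathbb Z$ put
\begin{gather*}
Y_1=-2\cos\theta,\quad Y_2=-\sin\theta,\quad S=2\cos\theta+\sin\theta,\quad T=\cos2\theta,\\
h_1(y)=\tfrac12y^2-1,\qquad h_2(y)=1-2y^2 .
\end{gather*}
Then $Y_1+Y_2=-S$ and $h_1(Y_1)=h_2(Y_2)=T$. The numbers $h_1'(Y_1)$ and $h_2'(Y_2)$ never vanish together.

For $1\le l\le r$, let $d_l$ be the number of neighbors of $m_l$ on the path $m_1,\dots,m_r$. Let $\chi=0$ if $k=1$ and $\chi=1$ otherwise. With a parameter $\lambda$, and with $a=1,2$, both cases use the equations
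\begin{align}
\label{left}
\begin{split}
\dot y_a&=m_0-h_a(y_a),\\
\dot m_0&=y_1+y_2+m_1-(k-1+\lambda)m_0,\\
\dot m_l&=m_{l-1}+m_{l+1}-d_lm_l\qquad(1\le l<r),
\end{split}
\end{align}
and the values
\begin{equation}
\label{curve}
y_a=Y_a,\qquad m_0=T,\qquad m_l=S+(k-l+\lambda)T\quad(1\le l\le r).
\end{equation}
These values make the right-hand sides of (\ref{left}) vanish. They also satisfy
\begin{equation}
\label{mk}
m_k=S+\lambda T,\qquad m_{k-1}=T+\chi m_k .
\end{equation}

In Case 1 we take $\lambda=0$ and add the equations
\begin{align}
\label{right1}
\begin{split}
\dot m_r&=m_{r-1}+m_{r+1}-d_rm_r,\\
\dot m_{r+1}&=m_r+z_1+z_2-(r-k)m_{r+1},\\
\dot z_a&=m_{r+1}+h_a(z_a).
\end{split}
\end{align}
Their right-hand sides vanish for $m_{r+1}=-T$ and $z_a=Y_a$.

In Case 2, suppose first that the cycle is a triangle. We take a small $\lambda\ne0$ such that $-\lambda$ has the sign of the edge $\{z_1,z_2\}$, and add
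\begin{align}
\label{right2}
\begin{split}
\dot m_k&=m_{k-1}+z_1+z_2-(\chi+1/\lambda)m_k,\\
\dot z_a&=m_k-\lambda(z_1+z_2)-\lambda h_a(\lambda z_a).
\end{split}
\end{align}
By (\ref{mk}), these right-hand sides vanish for $z_a=-Y_a/\lambda$.

In either case we have a field $X$ with linear symmetric interconnections, and an embedded closed curve $\gamma(\theta)$ of EPs. We claim that
\begin{equation}
\label{kernel}
\ker DX(\gamma(\theta))=\R\,\gamma'(\theta).
\end{equation}
Let $w$ be in the kernel. The rows of $y_1,y_2$ give $h_1'(Y_1)w_{y_1}=h_2'(Y_2)w_{y_2}$. The solutions of this equation form a line, spanned by $(Y_1',Y_2')$. After subtracting a multiple of $\gamma'$, we may thus assume $w_{y_1}=w_{y_2}=0$. The rows of $y_1,m_0,m_1,\dots$ then show successively that all $w_{m_l}$ vanish and that $w_{z_1}+w_{z_2}=0$. The rows of $z_1,z_2$ give $h_a'(Y_a)w_{z_a}=0$. So one of $w_{z_1},w_{z_2}$ is zero, and hence both are. This proves (\ref{kernel}).

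Suppose that in Case 2 the cycle joins $z_1$ to $z_2$ through $m\ge1$ further vertices, with variables $\xi\in\R^m$. Give the $m+1$ edges of this chain a small conductance $\nu$, and set
\[
\dot\xi=-N\xi+b_1z_1+b_2z_2 .
\]
Here $N$ is symmetric and tridiagonal, with unit diagonal and off-diagonal entries $\pm\nu$, while $b_1=\pm\nu\mathbf e_1$ and $b_2=\pm\nu\mathbf e_m$. The signs are dictated by the edges. Define
\[
\lambda=-b_1^\top N^{-1}b_2=\pm\nu^{m+1}/\det N,
\]
which is small and nonzero. Replace the second line of (\ref{right2}) by
\[
\dot z_a=m_k+b_a^\top\xi-(\lambda+b_a^\top N^{-1}b_a)z_a-\lambda h_a(\lambda z_a).
\]
Eliminating $\xi$ from the equilibrium equations, or from their linearization, gives back those of (\ref{right2}). So we again have a closed curve of EPs that satisfies (\ref{kernel}).

Since $DX$ is symmetric, (\ref{kernel}) shows that $\gamma$ is normally hyperbolic.

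\emph{The perturbation.} Let $\Pi(s)=2s^2-5$. Define a field $Z$ as the sum of three terms:
\begin{itemize}
\item $-6\Pi(m_k)$ in the equation of $m_{k-1}$;
\item $25m_0$ in the equation of $m_0$;
\item $\Pi(m_k)\Pi'(m_k)+6\chi\Pi(m_k)$ in the equation of $m_k$.
\end{itemize}
The first term changes the plastic arc $j\to i$, and the other two change self-connections. Write $\Pi_\theta=\Pi(S+\lambda T)$, and let primes on $T$ and $\Pi_\theta$ denote $d/d\theta$. By (\ref{mk}),
\[
\langle Z(\gamma),\gamma'\rangle=-6\Pi_\theta T'+25TT'+\Pi_\theta\Pi_\theta' .
\]
For $\lambda=0$ we have $\Pi_\theta=3T+4U$ with $U=\sin2\theta$, and the right-hand side equals
\[
(36TU+48U^2)-50TU+(24T^2+14TU-24U^2)=24 .
\]
So $\langle Z(\gamma),\gamma'\rangle=24+O(\lambda)$ uniformly in $\theta$. In Case 2 we fix $\lambda$ so small that this is positive.

For small $\varepsilon>0$, the field $X+\varepsilon Z$ has no zero in a fixed small neighborhood of $\gamma$. Indeed, write such a zero as $\gamma(\theta)+\eta$ with $\eta\perp\gamma'(\theta)$. Then
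\[
0=DX(\gamma)\eta+\varepsilon Z(\gamma)+O(|\eta|^2+\varepsilon|\eta|).
\]
By (\ref{kernel}) we get $|\eta|=O(\varepsilon)$. The scalar product with $\gamma'$ then gives $0=\varepsilon\langle Z(\gamma),\gamma'\rangle+O(\varepsilon^2)$, which is impossible.

By F3, $X+\varepsilon Z$ has a normally hyperbolic invariant circle near $\gamma$. It contains no EP, so it is a hyperbolic periodic orbit. The only nonlinear interconnection is $s\mapsto s-6\varepsilon\Pi(s)$, on the arc $j\to i$. Its derivative is positive on any prescribed compact interval when $\varepsilon$ is small.

\subsection{Proof of Theorem~\ref{th:osc}}
\label{sect:proof osc}

Take a strongly connected component that violates Definition~\ref{def:adm}. If one of its arcs has no opposite, that arc is not tied and lies on a directed cycle of length at least three, so Sect.~\ref{sect:cycle} applies. That section also applies if two opposite arcs have opposite signs. Otherwise the component is sign-symmetric and has a plastic critical arc. We then use Sect.~\ref{sect:cycle} if its edge lies on a cycle, and Sect.~\ref{sect:bridge} if it does not.

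Give each unused neuron the equation $\dot x_l=-x_l$. The periodic orbit remains hyperbolic. Next give all unused arcs a common small conductance, with their prescribed signs. By F3 we obtain a polynomial system (\ref{FC}) on the whole graph, with a hyperbolic periodic orbit in a cube $(-R,R)^n$. It respects the fixed and tied arcs, and $\sigma_{ij}p_{ij}'>0$ on $[-R,R]$.

We now realize this system on the cube. Let $\hat q_{ij}'=\sigma_{ij}p_{ij}'$ on $[-R,R]$, extended continuously by constants. Choose $\bar G_i<\min_{[-R,R]}g_i'$ and let $\hat q_i'=g_i'-\bar G_i$ on $[-R,R]$. Extend $\hat q_i'$ to a positive continuous function that equals a large constant near $\pm\infty$. Normalize all characteristics by $\hat q(0)=0$. Then Assumption~\ref{assu:mem} and (\ref{slope}) hold. For $Q_{ij}=0$ and $Q_i=F_i(0)$, the reduced system coincides with the polynomial one on the cube.

Finally, convolve each memductance with a narrow Gaussian. This makes it analytic and changes it uniformly little. It preserves the bounds and the limits, and it leaves the resistors unchanged. By F3 the periodic orbit survives this change, and it also survives all small changes of $Q$.

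Under the hypotheses of the last assertion, use Sect.~\ref{sect:cycle} with $\sigma=1$. The orbit has exactly one unstable multiplier, and the steps above preserve this. Its local stable manifold has dimension $n-1$ and depends smoothly on $Q$. The union of these manifolds over $Q$ is a piece of a $C^1$ hypersurface contained in $W$. \qed

\section{Applications}
\label{sect:example}

\subsection{Memristor Models}

Consider the HP memristor \cite{HP08} with the quadratic window used in \cite{DFPIT}. Its internal state is a logistic function of the charge. The flux is therefore an analytic function of the charge with positive derivative, and $\hat q$ is analytic. Such devices meet the regularity hypothesis of Theorem~\ref{th:conv}c). Piecewise-linear characteristics whose corners are rounded in a $C^2$ way have Lipschitz memductances, and meet that of Theorem~\ref{th:conv}d).

\subsection{Networks with All Interconnections Plastic}

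Every sign-symmetric tree with at most six neurons satisfies condition iii) of Corollary~\ref{cor}. The smallest tree that does not has seven neurons: a path $m_0,m_1,m_2$ with two leaves at each end. Equations (\ref{left}) and (\ref{right1}) with $k=r=1$, perturbed by $\varepsilon Z$, give a periodic solution on it. Eleven of its twelve interconnections are unit resistors.

The four-neuron graph in \cite[Sect.~5]{DFPIT} contains the cycle $1\to2\to4\to1$, and the grid used there for image processing contains cycles of length four. Theorem~\ref{th:size} applies to the realizations of both graphs. By Theorem~\ref{th:osc}, each graph also has a realization whose exceptional set has codimension one.

\subsection{A Symmetric Network with Plastic Dendrites}

Take any connected symmetric resistive network, with weights of either sign. Attach to its neurons any number of chains of neurons, joined by unrelated memristors, with equal signs on opposite arcs. No plastic arc is critical. Under Assumption~\ref{assu:mem} and (\ref{slope}) the resulting MNN is therefore quasi-convergent, and it is convergent if the memristors are analytic. If the resistive part has a cycle with an odd number of inhibitory edges, no change of signs of the variables makes the network cooperative. It then lies outside the scope of \cite{DFPIT}.

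\section{Discussion}
\label{sect:disc}

\begin{remark}
On a fixed manifold, the theory of strongly monotone systems already gives more than \cite{DFPIT} states. Smith and Thieme \cite{ST91} obtain convergence on an open dense set, and Enciso, Hirsch and Smith \cite{EHS08} obtain it on a set of full measure. The result closest to Theorem~\ref{th:size} is that of Tak\'a\v c \cite{Tak91}, who confines the exceptional points to \emph{countably} many Lipschitz hypersurfaces. A countable union of hypersurfaces may be dense, so this does not bound the measure of the closure or of a neighborhood. Theorem~\ref{th:size} adds local finiteness, jointly in $x_0$ and $Q$. Lemma~\ref{lem:gap} is a uniform version of the improved limit set dichotomy of \cite{ST91}. A related separation of ordered orbits appears in \cite{PT92}. The passage from unordered sets to Lipschitz graphs is standard in this theory.
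\end{remark}

\begin{remark}
Two extreme cases of Theorem~\ref{th:conv} are classical. Without plastic arcs, the Lyapunov function is of the type in \cite{CG83,Hop84}. Fiedler and Gedeon \cite{FG98} extended that function to nonsymmetric constant weights on trees, with one output function for each neuron. For paths, convergence goes back to Smillie \cite{Smi84} (see also \cite{WM18}), and a Lyapunov function was constructed in \cite{FG99}. Our recursion along a leg follows the idea of the latter paper. The use of \L ojasiewicz's theorem for NNs follows \cite{FT04}. To our knowledge, the combination of these constructions, the proof that the resulting class of architectures is maximal, and the convergence argument of Appendix~A are new.
\end{remark}

\begin{remark}
The authors of \cite{DFPIT} have since introduced a mixed potential for memristor circuits in the flux-charge domain \cite{DFPIT26}. It rests on reciprocity. The interconnections in (\ref{MNN}) are controlled sources, and in general $p_{ij}'(x_j)\ne p_{ji}'(x_i)$, even for identical devices. The multipliers $\Lambda_i$ of Proposition~\ref{prop:V} compensate for this. Theorem~\ref{th:osc} shows that such multipliers need not exist when the architecture is not admissible.
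\end{remark}

\begin{remark}
The classification concerns architectures, so a particular realization of a nonadmissible one may still be convergent. We do not know whether Theorem~\ref{th:conv}c) holds without analyticity for general cores, or whether d) holds for merely continuous memductances. Under Assumption~\ref{assu:mem} and (\ref{slope}) alone, we claim only parts a) and b) of that theorem.
\end{remark}

\section{Conclusion}

Under the hypotheses of the almost convergence theorem of \cite{DFPIT}, the exceptional set is locally contained in finitely many Lipschitz hypersurfaces, and this dimension can be attained. For strongly connected signed architectures with equal opposite resistors, the exceptional set is empty for all analytic realizations exactly when the graph is sign-symmetric and no critical arc is plastic. It would be of interest to find the least smoothness that gives convergence on a general admissible architecture, and to treat nonideal memristors, for which the invariants of motion are lost.

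\section*{Appendix A}

We prove Theorem~\ref{th:conv}d). The graph is a tree, so after changing the signs of some variables we may assume that all $p_{ij}'\ge G_{\rm off}$. We call the one or two core vertices \emph{hubs}. The kernel of $DF$ at an EP can have dimension larger than one, so convergence theorems for one-dimensional kernels, such as \cite{HR92}, do not apply directly. We split the tree into blocks that do have one-dimensional kernels.

Suppose that a solution $x$ does not converge. A \emph{trace} is a compact connected set $K$, with more than one point, that is the Hausdorff limit of sets $x(J_k)$, where the $J_k$ are compact intervals with $\min J_k\to\infty$. Traces exist by compactness. By part b), they consist of zeros of $F$.

If $e\in K$, then every neighborhood of $e$ contains a trace $K'$ with $e\in K'\subset K$. To see this, take $t_k\in J_k$ with $x(t_k)\to e$. Follow $x$ forward or backward within $J_k$ until it first meets a fixed small sphere about $e$, and pass to a subsequence. We call the replacement of $K$ by $K'$ \emph{shrinking}.

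A vertex $i$ is \emph{moving} if $x_i$ is not constant on $K$. Choose $K$ with the fewest moving vertices. Shrinking then does not change the set of moving vertices.

Let $H$ be the set of hubs that are not moving. A \emph{block} is a connected component of the tree minus $H$ that contains a moving vertex. There is at least one block. If $H\ne\emptyset$, then $H$ is connected, so each block $B$ is joined to $H$ by exactly one edge $\{r,h\}$, with $r\in B$ and $h\in H$. We call $r$ the \emph{root} of $B$. If $H=\emptyset$, the only block is the whole tree, and we take a hub as its root. Let $A_B$ be the principal submatrix of $DF$ indexed by $B$. It depends only on $x_B$.

\medskip\noindent\emph{Step 1. After shrinking, for every block and every $e\in K$,}
\begin{equation}
\label{obs}
A_B(e)w=0,\quad w_r=0\quad\Longrightarrow\quad w=0 .
\end{equation}
Consider a leg with end vertex $l$, attached to a moving hub $a$. Solve the equations $F_i=0$ of the leg successively, starting from $l$. This expresses the other variables of the leg, and also $x_a=\psi(x_l)$, as $C^1$ functions of $x_l$. Since $a$ is moving, $\psi$ is not constant on the interval $\{e_l:e\in K\}$. After shrinking, $\psi'(e_l)\ne0$ for all $e\in K$. The linearized equations of the leg give $w_a=\psi'(e_l)w_l$. So they force $w=0$ on the leg when $w_a=0$. We arrange this for all legs at moving hubs.

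Now let $w$ be as in (\ref{obs}). If $r$ is not a hub, then $B$ is a leg with innermost vertex $r$, and the rows of $A_B$ give $w=0$ successively. If $r$ is a hub, it is moving, so $w$ vanishes on its legs. If $B$ contains a second hub, then row $r$ shows that $w$ vanishes at that hub, and hence on its legs as well.

\medskip\noindent\emph{Step 2. A curve of zeros in each block.}
Let $f(x_B)$ be $F_B$ with the variables in $H$ frozen at their values on $K$. The projection $K_B$ of $K$ is a connected set of zeros of $f$ with more than one point. So $A_B(e)$ is singular for $e\in K$, and by (\ref{obs}) its kernel is spanned by a vector $w$ with $w_r=1$.

Since $B$ is a tree, there is a positive diagonal matrix $D$, depending on $e$, such that $D_{rr}=1$ and $DA_B(e)$ is symmetric. Then $\ell=Dw$ is a left null vector with $\ell_r=1$ and $\ell^\top C_Bw>0$.

Let $\hat A$ be $A_B(e)$ with row and column $r$ deleted. It is nonsingular. Indeed, a null vector of $\hat A$, extended by $z_r=0$, gives $A_Bz=\kappa\mathbf e_r$. Multiplying by $\ell^\top$ gives $\kappa=0$, and then $z=0$ by (\ref{obs}).

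By the implicit function theorem, the solutions of $f_i=0$, $i\ne r$, near $e_B$ form a $C^1$ curve $\gamma(s)$ with $\gamma_r(s)=s$. After shrinking, $K_B=\gamma(I)$ for a nondegenerate compact interval $I$. In particular, the root is moving and $f\circ\gamma=0$ on $I$. Keep this $I$, and shrink again so that $K_B\subset\gamma({\rm int}\,I)$. This property survives further shrinking, so we can arrange it for all blocks at once.

Along $\gamma(I)$ we have $w=\gamma'(s)$. The vector $\ell(s)$ is Lipschitz on $I$, because it solves a nonsingular linear system with Lipschitz coefficients. Let $\Theta_B$ be a primitive of $\ell^\top C_B\gamma'$. It is strictly increasing.

\medskip\noindent\emph{Step 3. The drift of a block.}
Let $J_k$ be the intervals that define the final trace. For large $k$ and $t\in J_k$ we have $s:=x_r(t)\in I$. The vector $\eta=x_B-\gamma(s)$ has $\eta_r=0$, and its maximum norm on $J_k$ tends to zero. Let $e_h$ be the value of $x_h$ on $K$, and put $u=p_{rh}(x_h)-p_{rh}(e_h)$, or $u=0$ if $H=\emptyset$. Since the memductances are locally Lipschitz,
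\begin{equation}
\label{block}
C_Bv_B=A_B(\gamma(s))\eta+u\,\mathbf e_r+O(|\eta|^2).
\end{equation}
The rows other than $r$ give $|\eta|=O(|v|)$, because $\hat A$ is nonsingular. Row $r$ then gives $|u|=O(|v|)$. Hence $|x_h-e_h|=O(|v|)$ and
\[
u=p_{rh}'(e_h)(x_h-e_h)+O(|v|^2).
\]
Multiply (\ref{block}) by $\ell(s)^\top$, and use $v_B=\gamma'(s)\dot s+\dot\eta$ and $|\frac{d}{dt}\ell(s)|=O(|v|)$. For a.a.\ $t\in J_k$ this gives
\[
\frac{d}{dt}\Big[\Theta_B(s)+\ell(s)^\top C_B\eta\Big]=u+O(|v|^2).
\]

Given $e,e'\in K$, choose $t_k,t_k'\in J_k$ with $x(t_k)\to e$ and $x(t_k')\to e'$. By part b), $\int_{J_k}|v|^2dt\to0$. Integrating, we obtain for every block
\begin{equation}
\label{drift}
\Theta_B(e_r')-\Theta_B(e_r)=p_{rh}'(e_h)\lim_{k\to\infty}\int_{t_k}^{t_k'}(x_h-e_h)\,dt ,
\end{equation}
where the right-hand side is replaced by zero if $H=\emptyset$.

\medskip\noindent\emph{Step 4. The contradiction.}
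Fix a block and choose $e,e'\in K$ with $e_r'>e_r$. By (\ref{drift}), $H\ne\emptyset$ and the limit is positive. The limit is the same for all blocks attached to the hub $h$. So the root of each such block has a larger value at $e'$ than at $e$. The remaining neighbors of $h$, and $h$ itself, are not moving. Since the $p_{hj}$ are increasing, $F_h(e')>F_h(e)$. But both numbers are zero. \qed

\end{document}
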